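\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Storage Functions from Data: A Short Proof of the Confidence Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short, self-contained proof of Lavaei's guarantee that a
scenario program yields a \emph{stochastic storage function} (SStF) between an
unknown system and its finite Markov decision process (MDP). We keep the
Lipschitz and sampling hypotheses, the sample size and the acceptance test, and
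we break ties among optimizers by least norm. The proof consists of one random
perturbation, one symmetry identity and a comparison within a ball. It raises
the confidence from $1-\beta_1-\beta_2$ to $1-\beta_2$. As in the original
statement, the additive constant of the SStF need not be the computed one. We
show that the computed constant can be wrong with probability one when all
scenarios share their noise samples. We certify it, with an explicit confidence,
when the scenarios use independent noise samples and a variance bound holds.
\end{abstract}

\maketitle

\section{Introduction}

Finite MDPs make it possible to verify and control stochastic systems with
continuous states, provided that the approximation error can be bounded
\cite{APLS08,LSAZ22}. For a large network, such a bound can be assembled from
storage functions of the subsystems. If the dynamics are unknown, these functions
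have to be found from data. One then imposes their defining inequalities at
randomly sampled points and replaces expectations by empirical means, as was done
for barrier certificates in \cite{SLSZ24}.

The main theorem of Lavaei \cite[Theorem 5.1]{Lav23} states that this procedure
gives an SStF with confidence $1-\beta_1-\beta_2$, if the optimal value of the
sampled program passes a test involving Lipschitz constants. Here $\beta_2$
accounts for the sampled points and $\beta_1$ for the empirical means. The proof
combines a Chebyshev lemma with a comparison of robust and sampled optimal values
\cite[Theorem 4.3]{MESL15}. That comparison uses a level-set bound, a sensitivity
estimate, and the feasibility theorem of Campi and Garatti \cite{CG08}. Most of
the work lies in the last of these. It needs a Helly-type bound on the number of
support constraints \cite{CC05}, and it treats fully supported, nondegenerate and
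degenerate programs in three successive stages.

Our contribution is a complete proof that invokes none of these results
(Lemma~\ref{lem} and Theorem~\ref{main}). It exploits the min--max form of the
program. After a small random constant is added to each scenario, a dimension
count shows that at most $c$ scenarios can attain the maximum, where $c$ is the
number of unknowns. The $c$ highest scenarios then determine the solution, and
symmetry gives the required probability for all programs at once. We apply the
result directly to the computed function. Support constraints, Helly's theorem,
the robust program and the Chebyshev lemma all drop out.

The definition of an SStF asks only that suitable constants exist, and this is
the sense in which we prove the theorem. The case study of \cite{Lav23} also uses
the additive constant $\varpi^*$ returned by the program. That stronger reading
is false when the noise samples are shared, as they are in the formulas of
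\cite{Lav23} (Section~\ref{counter}). Theorem~\ref{fresh} proves it for
independent noise samples under the variance bound of \cite{Lav23}. Its
confidence is explicit for all parameters, and is at least $1-\beta_1-\beta_2$
under a numerical condition which that case study satisfies.

Several ingredients come from earlier work. The binomial bound in
Lemma~\ref{lem}, the use of moments, and the idea of removing degeneracy by a
vanishing random perturbation are due to Campi and Garatti \cite{CG08}. Ranking
the scenarios by their costs at a min--max solution is the idea of Car\`e,
Garatti and Campi \cite{CGC15}. The shortest derivation of the bound known to us
is that of Calafiore \cite[Theorem 4.1, Corollary 4.6, Proposition 5.2]{Cal26a},
and our identity \eqref{moments} is an instance of his moment identity. His route
assumes nondegeneracy, takes a bound on the support size as input, and needs a
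separate padding construction. Degeneracy cannot be ignored, since a bound on the
size of a determining subsample does not by itself imply the binomial bound
\cite{Cal26b}. The latter paper also reports a result of Zhang and Yang for
feasible sets with empty interior, whose proof we have not seen. The ball
argument comes from \cite{KT12,MESL15}, and our quadratic term is Tikhonov
regularization. What we add is the combination in which a single perturbation
supplies uniqueness, nondegeneracy and the size bound together, as well as the
treatment of the empirical means.

\section{Stochastic Control Systems and Their Finite MDPs}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and
$\mathbb B_r(w)$ for the open ball with center $w$ and radius $r$. For positive
integers $N,c$ and $\varepsilon\in[0,1]$, let
\[
\Phi(\varepsilon):=\sum_{i=0}^{c-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}
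\]
be the probability of fewer than $c$ successes in $N$ independent trials with
success probability $\varepsilon$. System maps and basis functions are
measurable, and the expectations below are assumed to be finite.

\subsection{Systems and abstractions}
A discrete-time stochastic control system $\Lambda$ evolves by
\[
x(k+1)=f(x(k),\nu(k),d(k),\varsigma(k)).
\]
The state and the disturbance lie in Borel sets $X\subseteq\R^n$ and
$D\subseteq\R^p$, the input lies in a finite set $U$, and the noise is i.i.d.
A finite MDP $\hat\Lambda$ of $\Lambda$ is given by finite sets
$\hat X\subseteq X$, $\hat D\subseteq D$ and a quantizer
$\mathcal P_x:X\to\hat X$. Its transition map is $\hat f=\mathcal P_x\circ f$.

A network couples $\Lambda_1,\dots,\Lambda_M$ by the rule $d=\mathcal Mx$, where
$x$ and $d$ stack the states and disturbances of the subsystems. Its finite MDP
couples the $\hat\Lambda_i$ by $\hat d=\mathcal M\hat x$. Both couplings are
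understood to take values in the respective disturbance sets.

\section{Storage and Bisimulation Functions}

We use the following notions from \cite[Definitions 3.1 and 3.3]{Lav23}.

\begin{definition}\label{def}
A function $\cS:X\times\hat X\to[0,\infty)$ is an SStF between $\hat\Lambda$ and
$\Lambda$ if there exist $\gamma>0$, $\alpha\in(0,1)$, $\varpi\ge0$ and a
symmetric matrix $\cZ$ such that, for all $x,\hat x,d,\hat d,\nu$ and with
$y=[d-\hat d;x-\hat x]$,
\begin{align}
\gamma\|x-\hat x\|^2&\le\cS(x,\hat x),\label{S1}\\
\EE\,\cS\big(f(x,\nu,d,\varsigma),\hat f(\hat x,\nu,\hat d,\varsigma)\big)
&\le\alpha\cS(x,\hat x)+\varpi+y^\top\cZ y.\label{S2}
\end{align}
For a network, which has no disturbance, a function satisfying these conditions
without the term $y^\top\cZ y$ is a \emph{stochastic bisimulation function}
(SBF).
\end{definition}

\section{Scenario Construction of SStF}\label{construction}

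Consider candidates $\cS(\kappa,x,\hat x)=\sum_{j=1}^z\kappa_jh_j(x,\hat x)$ with
fixed basis functions $h_j$. The rate $\alpha$ ranges over a finite set
$\{\alpha_1,\dots,\alpha_l\}\subset(0,1)$. The scalar entries of
$Q=(\gamma,\varpi,\cZ,\kappa)$ range over a nonempty closed convex set
$K\subseteq\R^{c-1}$ on which $\gamma,\varpi\ge0$.

Write $w=(x,d)$, and let $a=(\hat x,\hat d,\nu)$ run over the finite set
$\hat X\times\hat D\times U$. Denote the random variable on the left of
\eqref{S2} by $\cS^+(w,a,\varsigma)$. Conditions \eqref{S1} and \eqref{S2} say
that
\begin{align*}
\Upsilon_1(w,a)&:=\gamma\|x-\hat x\|^2-\cS(\kappa,x,\hat x),\\
\Upsilon_2(w,a)&:=\EE\,\cS^+(w,a,\varsigma)-\alpha\cS(\kappa,x,\hat x)
-\varpi-y^\top\cZ y
\end{align*}
are nonpositive. A \emph{batch} $\xi=(\varsigma_1,\dots,\varsigma_L)$ consists of
$L$ independent noise samples. Given a margin $\mu\ge0$, define
$\bar\Upsilon_2(w,a,\xi)$ by replacing the expectation in $\Upsilon_2$ with
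$\mu+\frac1L\sum_{q}\cS^+(w,a,\varsigma_q)$. For $\alpha=\alpha_t$, the function
\[
g_t(Q,w,\xi):=\max_a\max\big\{\Upsilon_1(w,a),\bar\Upsilon_2(w,a,\xi)\big\}
\]
is a maximum of finitely many affine functions of $Q$.

Draw i.i.d.\ points $w_1,\dots,w_N$ from a distribution $P$ on $X\times D$ and,
independently of them, batches $\xi_1,\dots,\xi_N$. We allow two schemes: one
\emph{shared} batch $\xi_1=\dots=\xi_N$, as in \cite[(4.3b)]{Lav23}, or $N$
\emph{independent} batches. The scenario program is
\begin{equation}\label{SOP}
\psi^*:=\min_{t\in[l]}\ \min_{Q\in K}\ \max_{i\in[N]}\ g_t(Q,w_i,\xi_i).
\end{equation}
For each $t$ it has $c$ unknowns, namely $Q$ and the level $\psi$. If the minimum
is attained, we take the first optimal $t$, put $\alpha^*=\alpha_t$, and let
$Q^*=(\gamma^*,\varpi^*,\cZ^*,\kappa^*)$ be the minimizer of least norm for that
$t$.

\begin{remark}
The set $K$ and the choice among optimizers are left implicit in \cite{Lav23}.
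The theorem of \cite{MESL15} used there assumes a compact convex domain and an
optimizer that is unique, if necessary after tie-breaking. We do not need
compactness. Some normalization is nevertheless needed to make the program
useful: $\Upsilon_1$ and $\bar\Upsilon_2-\mu$ are linear in $Q$, so on a cone any
negative value can be driven to $-\infty$ by scaling.
\end{remark}

The next lemma is the min--max form of the bound of \cite{CG08}. We prove it from
first principles.

\begin{lemma}\label{lem}
Let $K\subseteq\R^{c-1}$ be nonempty, closed and convex. Let $F_1,F_2,\dots$ be
i.i.d.\ random functions on $\R^{c-1}$, each a maximum of finitely many affine
functions. On the event $\mathcal E$ that $G:=\max_{i\le N}F_i$ attains a minimum
$\psi^*$ on $K$, let $Q^*$ be its minimizer of least norm, and put
\[
V:=\PP\{F_{N+1}(Q^*)>\psi^*\mid F_1,\dots,F_N\}.
\]
Then $\PP\{\mathcal E\text{ and }V\ge\varepsilon\}\le\Phi(\varepsilon)$ for every
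$\varepsilon\in[0,1]$.
\end{lemma}

\begin{proof}
Assume $N\ge c$ and $\varepsilon>0$, since otherwise $\Phi(\varepsilon)=1$.

\emph{Perturbation.} Let $u_1,u_2,\dots$ be uniform on $(0,1)$ and independent of
each other and of the $F_i$. Fix $\delta>0$ and put
\[
\tilde F_i(Q):=F_i(Q)+\delta\|Q\|^2+\delta^2u_i.
\]
For $m\ge N$, the strongly convex function $\max_{i\le m}\tilde F_i$ has a unique
minimizer $Q_m$ on $K$. Almost surely, no $c+1$ of the $\tilde F_i$ agree at any
point. Indeed, agreement on a set $I$ of $c+1$ indices means that
$(\delta^2u_i)_{i\in I}=(s-F_i(Q))_{i\in I}$ for some $(Q,s)\in\R^c$. Given the
$F_i$, such vectors lie in finitely many hyperplanes of $\R^{c+1}$.

\emph{Symmetry.} At a point $Q$, rank the indices by the values $\tilde F_i(Q)$,
breaking ties by $u_i$. Let $B_m$ consist of the $c$ highest-ranked indices of
$[m]$ at $Q_m$. By the preceding step, $B_m$ contains every index that attains
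the maximum there. We claim that
\begin{equation}\label{equiv}
B_m\subseteq[N]\iff
\text{at $Q_N$, each of $N+1,\dots,m$ ranks below all of $B_N$.}
\end{equation}
If the left side holds, the maxima over $[m]$ and over $[N]$ coincide near $Q_m$.
So $Q_m$ is a local, and hence global, minimizer of the latter on $K$. If the
right side holds, the new functions leave the maximum unchanged at $Q_N$ and do
not lower it elsewhere. Either side therefore gives $Q_m=Q_N$, and then the two
sides say the same thing.

Let $W$ be the conditional probability, given $(F_i,u_i)_{i\le N}$, that $N+1$
outranks some member of $B_N$ at $Q_N$. By symmetry, $B_m$ is a uniformly random
$c$-element subset of $[m]$. Taking probabilities in \eqref{equiv} gives
\begin{equation}\label{moments}
\EE(1-W)^{m-N}=\binom Nc\Big/\binom mc\qquad\text{for all }m\ge N.
\end{equation}
Let $u_{(c)}$ be the $c$-th smallest of $u_1,\dots,u_N$. It also satisfies
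\eqref{moments} in place of $W$, because both sides then give the probability
that the $c$ smallest of $u_1,\dots,u_m$ occur among the first $N$. Moments
determine a distribution on $[0,1]$, so
$\PP\{W>s\}=\PP\{u_{(c)}>s\}=\Phi(s)$ for $s\in[0,1]$.

\emph{Limit.} Write $Q^\delta,W^\delta$ for $Q_N,W$, and let $\delta\to0$ along a
sequence. On $\mathcal E$,
\[
\psi^*+\delta\|Q^\delta\|^2\le G(Q^\delta)+\delta\|Q^\delta\|^2
\le\psi^*+\delta\|Q^*\|^2+\delta^2 .
\]
Thus $\|Q^\delta\|^2\le\|Q^*\|^2+\delta$ and $G(Q^\delta)\to\psi^*$. The
minimizer of least norm is unique, so $Q^\delta\to Q^*$. Consequently, if
$F_{N+1}(Q^*)>\psi^*$, then $N+1$ outranks all of $[N]$ at $Q^\delta$ for all
small $\delta$. Fatou's lemma gives $V\le\liminf W^\delta$ on $\mathcal E$.
Applying it again, for $0\le s<\varepsilon$,
\[
\PP\{\mathcal E\text{ and }V\ge\varepsilon\}
\le\liminf\PP\{W^\delta>s\}=\Phi(s).
\]
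Let $s\uparrow\varepsilon$.
\end{proof}

\section{Confidence Guarantee for the Data-Driven SStF}\label{guarantee}

Fix $\varepsilon_1,\dots,\varepsilon_l,\beta_2\in[0,1]$. Throughout this section
we make the assumptions of \cite[Theorem 5.1 and (5.5)]{Lav23}:
\begin{itemize}
\item[(A1)] For $\alpha=\alpha_t$ and every $a$, the functions $\Upsilon_1$ and
$\Upsilon_2$ are $\mathscr L_t$-Lipschitz in $w$. We use this only at the
computed solution.
\item[(A2)] $P(\mathbb B_r(w))\ge\eta(r)$ for all $w\in X\times D$ and $r\ge0$,
and $r_t=\eta^{-1}(\varepsilon_t)$ is a radius with $\eta(r_t)=\varepsilon_t$.
\item[(A3)] The sample size satisfies $\sum_{t=1}^l\Phi(\varepsilon_t)\le\beta_2$.
\end{itemize}
Call the solution of \eqref{SOP} \emph{accepted} if it exists, $\gamma^*>0$, and
\begin{equation}\label{test}
\psi^*+\max_t\mathscr L_tr_t\le0.
\end{equation}
Acceptance depends on the data. A claim about an accepted solution holds
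\emph{with confidence} $1-\beta$ if the probability that the solution is accepted
and the claim fails is at most $\beta$.

\begin{theorem}\label{main}
Assume \textup{(A1)--(A3)}. For either noise scheme, any $L\ge1$ and any
$\mu\ge0$, the following holds for an accepted solution with confidence
$1-\beta_2$. The function $\cS(\kappa^*,\cdot,\cdot)$ is an SStF between
$\hat\Lambda$ and $\Lambda$, with constants $\gamma^*,\alpha^*,\cZ^*$ and
$\varpi^*+\Delta$ for some finite $\Delta\ge0$. With a shared batch, one can take
$\Delta\le\max\{0,R-\mu\}$, where
\[
R:=\sup_{w,a}\Big(\EE\,\cS^+(w,a,\varsigma)
-\frac1L\sum_{q=1}^L\cS^+(w,a,\varsigma_q)\Big)\quad\text{at }\kappa=\kappa^*.
\]
\end{theorem}

Since $1-\beta_2\ge1-\beta_1-\beta_2$, this contains \cite[Theorem 5.1]{Lav23}.

\begin{proof}
If the batch is shared, condition on it. In both schemes, the functions
$F_i=g_t(\cdot,w_i,\xi_i)$ are then i.i.d.\ for each $t$. Let $V_t$ be the
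corresponding $V$ of Lemma~\ref{lem}. By that lemma and (A3), with probability at
least $1-\beta_2$ we have $V_t<\varepsilon_t$ for every $t$ whose minimum is
attained. Suppose that this holds and that the solution is accepted, with index
$t$.

Take any $w\in X\times D$. The ball $\mathbb B_{r_t}(w)$ has mass greater than
$V_t$. It therefore contains a point $w'\in X\times D$ with
$g_t(Q^*,w',\xi')\le\psi^*$ for some batch $\xi'$, which in the shared scheme is
the shared batch. By (A1) and \eqref{test}, for every $a$,
\begin{align*}
\Upsilon_1(w,a)&\le\Upsilon_1(w',a)-\psi^*\le0,\\
\Upsilon_2(w,a)&\le\Upsilon_2(w',a)-\psi^*
\le\Upsilon_2(w',a)-\bar\Upsilon_2(w',a,\xi').
\end{align*}
The first line gives \eqref{S1}, and hence $\cS\ge0$. Put
$\Delta:=\max\{0,\sup_{w,a}\Upsilon_2(w,a)\}$, so that \eqref{S2} holds with
$\varpi^*+\Delta$. With a shared batch, the second line gives
$\Delta\le\max\{0,R-\mu\}$. Finally, $X\times D$ is bounded, since otherwise
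there would be infinitely many disjoint balls of mass at least $\varepsilon_t>0$.
The finitely many Lipschitz functions $\Upsilon_2(\cdot,a)$ are thus bounded, and
$\Delta<\infty$ in both schemes.
\end{proof}

\begin{remark}
As the proof shows, the existence of some additive constant is automatic under
these hypotheses. Its value matters, however, when an SStF is used to bound the
distance between trajectories. With a shared batch, Theorem~\ref{main} certifies
$\varpi^*$ itself when $R\le\mu$. Chebyshev's inequality at a fixed
$(\kappa,w,a)$ does not bound the probability of this event, because $\kappa^*$
depends on the batch and $R$ is a supremum. With independent batches, we can
instead apply the inequality to a new batch, on which $\kappa^*$ does not depend.
\end{remark}

\begin{theorem}\label{fresh}
Assume \textup{(A1)--(A3)} and let the batches be independent. Let $\mu>0$ and
$\beta_1\in(0,1]$. Suppose that
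$\operatorname{Var}_\varsigma\cS^+(w,a,\varsigma)\le\mathcal C$ for all $w,a$ at
the computed $\kappa^*$, and that $L\ge\mathcal C/(\beta_1\mu^2)$. Then an
accepted solution satisfies \eqref{S1} and \eqref{S2} with the computed constants
$\gamma^*,\alpha^*,\cZ^*,\varpi^*$, with confidence
\[
1-\sum_{t=1}^l\Phi\big((1-\beta_1)\varepsilon_t\big).
\]
This is at least $1-\beta_1-\beta_2$ if
\begin{equation}\label{side}
N\varepsilon_t(\beta_1+\beta_2)\le1-\varepsilon_t\qquad\text{for every }t.
\end{equation}
\end{theorem}

\begin{proof}
Fix data for which the solution is accepted, with index $t$, but
$\Upsilon_j(w,a)>0$ for some $j,w,a$. By (A1) and \eqref{test},
$\Upsilon_j(w',a)>\psi^*$ at every point $w'$ of $X\times D$ in
$\mathbb B_{r_t}(w)$. If $j=1$, this gives $V_t\ge\varepsilon_t$. If $j=2$, then
at each such $w'$ a new batch $\xi'$ satisfies
$\bar\Upsilon_2(w',a,\xi')\ge\Upsilon_2(w',a)$ with probability at least
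$1-\beta_1$, by Chebyshev's inequality. In both cases
$V_t\ge(1-\beta_1)\varepsilon_t$. Lemma~\ref{lem} and a union bound over $t$ give
the first assertion.

Condition \eqref{side} forces $\varepsilon_t<1$. Comparing the sums term by term,
\begin{equation}\label{compare}
\Phi\big((1-\beta_1)\varepsilon_t\big)
\le\Big(1+\frac{\beta_1\varepsilon_t}{1-\varepsilon_t}\Big)^N\Phi(\varepsilon_t).
\end{equation}
By \eqref{side}, the factor is at most $e^s$ with $s=\beta_1/(\beta_1+\beta_2)$.
The sum over $t$ is therefore at most
$\beta_2e^s=(\beta_1+\beta_2)(1-s)e^s\le\beta_1+\beta_2$.
\end{proof}

Without \eqref{side}, we do not claim confidence $1-\beta_1-\beta_2$ for
$\varpi^*$. Choosing $N$ so that (A3) holds at the levels
$(1-\beta_1)\varepsilon_t$ gives confidence $1-\beta_2$ with no such condition.

\section{From SStF of Subsystems to an SBF of the Network}

For completeness, we recover the network result \cite[Theorem 6.1]{Lav23} by the
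usual dissipativity argument, which is also the one used there. Given matrices
$\cZ_i$, let $\cZ_{cmp}$ be the symmetric matrix defined by
$[d;x]^\top\cZ_{cmp}[d;x]=\sum_i[d_i;x_i]^\top\cZ_i[d_i;x_i]$.

\begin{theorem}\label{network}
For each $i\in[M]$, let an accepted $\cS_i$ be an SStF between $\hat\Lambda_i$
and $\Lambda_i$, with constants $\gamma_i,\alpha_i,\varpi_i,\cZ_i$ and confidence
$1-\beta^{(i)}$. Accept the network if every $\cS_i$ is accepted and
\begin{equation}\label{LMI}
[\mathcal M;I]^\top\cZ_{cmp}[\mathcal M;I]\preceq0.
\end{equation}
Then $\mathcal V=\sum_i\cS_i$ is an SBF with confidence $1-\sum_i\beta^{(i)}$.
Its constants are $\gamma=\min_i\gamma_i$, $\alpha=\max_i\alpha_i$ and
$\varpi=\sum_i\varpi_i$.
\end{theorem}

\begin{proof}
Outside an event of probability at most $\sum_i\beta^{(i)}$, every accepted
$\cS_i$ satisfies \eqref{S1} and \eqref{S2}. Sum each inequality over $i$. Since
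$d-\hat d=\mathcal M(x-\hat x)$, the terms involving $\cZ_i$ have a nonpositive
sum by \eqref{LMI}.
\end{proof}

\section{Case Studies}

\subsection{A shared batch can give a wrong constant}\label{counter}
Let $X=[0,1]$ and $U=D=\hat D=\{0\}$, and let $f=\varsigma$ be uniform on
$[0,1]$. Quantize to the midpoints $\hat x_1,\dots,\hat x_z$ of $z=1600$ equal
cells, and let $h_j$ be the indicator of $\hat x=\hat x_j$. Take $l=1$ and
$\alpha_1=\frac12$. Let $K$ be given by $\gamma=1$, $\varpi=\frac{15}8$, $\cZ=0$
and $\kappa_j=4-\theta_j$, where $\theta$ ranges over the probability vectors.

On all of $K$ we have $\operatorname{Var}\cS^+\le\frac1z\sum_j\theta_j^2\le\frac1z$.
Hence $L=1$, $\mu=\frac14$ and $\beta_1=0.01$ satisfy
$L\ge\mathcal C/(\beta_1\mu^2)$ with $\mathcal C=\frac1z$. Let $J$ be the cell of
the shared noise sample. At $\hat x=\hat x_j$, for every $x$,
\[
\Upsilon_1\le-2,\qquad
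\bar\Upsilon_2=\tfrac38-\theta_J+\tfrac12\theta_j,\qquad
\Upsilon_2=\tfrac18-\tfrac1z+\tfrac12\theta_j.
\]
Taking $j=J$ shows that the objective is at least $\frac38-\frac12\theta_J$. The
unique optimizer thus has $\theta_J=1$, and $\psi^*=-\frac18$. Under uniform
sampling we may take $\mathscr L_1=2$, $\eta(r)=\min\{r,1\}$ and
$\varepsilon_1=r_1=\frac1{16}$. Choose $N$ so that (A3) holds with
$\beta_2=0.01$.

The solution is always accepted, yet $\Upsilon_2>0$ everywhere. So \eqref{S2}
fails for the computed constants with probability one, although
$\beta_1+\beta_2=0.02$. The solution also violates the sampled constraints with
exact expectations. Hence \cite[Lemma 4.1]{Lav23}, which asserts those
constraints with probability $1-\beta_1$, does not hold for a solution fitted to
the batch.

\subsection{Room temperature network}
The network of $100$ rooms in \cite[Section 7]{Lav23} uses $\varepsilon_t=0.025$
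and $\beta_1=\beta_2=10^{-4}$, and $N=911$ is reported to satisfy (A3). Condition
\eqref{side} holds, since its left side is below $0.005$. The factor in
\eqref{compare} is below $1.003$. Under the hypotheses of Theorem~\ref{fresh},
these sample sizes would therefore certify the computed constants of an accepted
network with confidence above $98.99\%$, compared with the reported $98\%$. We
have not repeated the numerical optimization.

\section{Conclusion}

Under the Lipschitz and sampling hypotheses of \cite{Lav23}, and with least-norm
tie-breaking, the data-driven SStF guarantee follows from a symmetry of the $c$
highest scenarios and a comparison within one ball. Its confidence is
$1-\beta_2$. A shared noise batch of the prescribed size need not certify the
computed additive constant. Independent batches do, under a variance bound and
with the confidence given in Theorem~\ref{fresh}.

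\end{document}
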